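# Distributed Certified Matching in Bounded Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching is *$\varepsilon$-certified* if it becomes a maximum weight matching after each edge weight is increased by a factor of at most $1+\varepsilon$. Equivalently, it is nearly optimal in every region of the graph at once. The distributed algorithm of Even, Medina and Ron for unweighted graphs outputs such a matching, whereas their weighted algorithm and the faster algorithms that followed guarantee only the total weight. We ask how many rounds the stronger guarantee requires when messages are unbounded.

For $n$-vertex graphs with maximum degree $\Delta\ge3$ and weights in $[1/\Gamma,1]$, we compute an $\varepsilon$-certified matching deterministically in
$$\Delta^{O(1/\varepsilon)}\cdot\log(2\Gamma)+O(\varepsilon^{-1}\log^* n)$$
rounds. For $\varepsilon\le1/16$, we prove that every deterministic algorithm needs $\Omega(\min\{\Delta^{\Omega(1/\varepsilon)}\log(2\Gamma),\ \log n/\log\log n\})$ rounds. The $\log^* n$ term is also necessary when $n\ge\varepsilon^{-2}$. Thus, for large enough $n$, our bound is tight up to the constant in the exponent. In particular, certification costs exponentially more in $1/\varepsilon$ than approximation, even in unweighted graphs of degree three.

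We also show that a maximal set of disjoint augmenting paths of length at most $\ell$ can be found in $\mathrm{poly}(\ell)\,(\Delta-1)^{\lceil\ell/4\rceil}\log\Delta+O(\ell\log^*n)$ rounds. This roughly halves the previous exponent, and the new exponent is optimal for bounds of this form.

## 1 Introduction

We study the distributed computation of matchings that are nearly optimal everywhere. Let $G=(V,E)$ have $n$ vertices, maximum degree at most $\Delta$ with $\Delta\geq3$, and edge weights $w(e)\in[1/\Gamma,1]$. Following the terminology of Makarychev and Makarychev [MM20], call a matching *$\varepsilon$-certified* if it has maximum weight under some weights $c$ with $w\le c\le(1+\varepsilon)w$.

A certified matching is a $(1-\varepsilon)$-approximation. An approximate matching may, however, leave a small or light part of the network unmatched. A certified matching may not: for every vertex set $S$, its edges that touch $S$ weigh at least $1/(1+\varepsilon)$ times the best matching inside $S$ (Proposition 1).

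Our question comes from the two algorithms of Even, Medina and Ron [EMR15]. Their unweighted algorithm runs in $\Delta^{O(1/\varepsilon)}+O(\varepsilon^{-2}\log^*n)$ rounds and removes *all* short augmenting paths, so its output is certified. The analysis of their weighted algorithm bounds only the total weight. So does that of Harris [Har19], whose algorithm takes $\tilde O(\varepsilon^{-4}\log^2\Delta+\varepsilon^{-1}\log^*n)$ rounds. Can the stronger guarantee be obtained with weights? Does it require the exponential term that later work removed?

Both answers are yes. Let $\beta(n)$ denote $\log n/\log\log n$ for deterministic algorithms and $\log\log n/\log\log\log n$ for randomized ones. Our results are as follows.

- A deterministic algorithm computes an $\varepsilon$-certified matching, for any $\varepsilon\in(0,1]$, in
$$\Delta^{O(1/\varepsilon)}\cdot\log(2\Gamma)+O(\varepsilon^{-1}\log^*n)$$
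rounds (Theorem 8).

- For $\varepsilon\le1/16$, every algorithm for this task needs
$$\Omega\left(\min\left\{(\Delta-1)^{\lfloor1/(16\varepsilon)\rfloor}\cdot\log(2\Gamma),\ \beta(n)\right\}\right)$$
rounds. If $n\ge\varepsilon^{-2}$, it also needs $\Omega(\varepsilon^{-1}\log^*n)$ rounds (Theorem 13).

- For odd $\ell$, a maximal set of vertex disjoint augmenting paths of length at most $\ell$ can be found deterministically in
$$O\left(\ell^3(\Delta-1)^{\lceil\ell/4\rceil}\log\Delta+\ell\log^*n\right)$$
rounds, and $\Omega(\min\{(\Delta-1)^{\lceil\ell/4\rceil},\beta(n)\})$ rounds are necessary (Theorems 2 and 10). This is the step repeated by the unweighted algorithm of [EMR15].

The first result also gives exact local optima. For constant degree, constant $\kappa$ and bounded positive integer weights, $O(\log^*n)$ rounds suffice to find a matching that no exchange with at most $\kappa$ new edges improves (Corollary 9). The best earlier bound we know for this task is $\mathrm{polylog}(n)$ [BBd+25].

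We do not improve the bounds for plain approximation.

| Problem | Previous upper bound | Upper bound here | Lower bound here |
|---|---|---|---|
| Maximal set of disjoint augmenting paths of length $\le\ell$ | $(\Delta-1)^{(\ell+1)/2}$, see [BBKO23] | $(\Delta-1)^{\lceil\ell/4\rceil}\log\Delta$ | $(\Delta-1)^{\lceil\ell/4\rceil}$ |
| Matching with no augmenting path of length $\le\ell$ | $(\Delta-1)^{(\ell+1)/2}$, by [EMR15] and the row above | $(\Delta-1)^{\lceil\ell/4\rceil}\log\Delta$ | $(\Delta-1)^{\lceil\ell/12\rceil}$ |
| $\varepsilon$-certified weighted matching, $\varepsilon\le1/16$ | none of this form known to us | $\Delta^{O(1/\varepsilon)}\log(2\Gamma)$ | $\Delta^{\Omega(1/\varepsilon)}\log(2\Gamma)$ |

*Table 1: Numbers of rounds. The upper bounds omit $\mathrm{poly}(\ell)$ factors and the additive $\log^*n$ term. The lower bounds are capped at $\beta(n)$.*

### 1.1 Techniques

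#### 1.1.1 A Global Algorithm for Certified Matching

We charge a fee $\theta$ for every matched edge and lower the fee gradually from $1$ to $0$. Throughout, the matching is exactly optimal for the current fee and for slightly perturbed weights.

Lowering the fee can make only augmenting paths profitable. A small bonus on every matched edge keeps the long ones unprofitable. Among the short ones, we flip a maximal disjoint set and make the flipped edges slightly costly to flip back. Each edge accumulates a perturbation that is small relative to its own weight. The algorithm uses no blossoms, alternating cycles or rounding of weights.

#### 1.1.2 Packing Augmenting Paths

The algorithm of [EMR15] computes a maximal independent set in the intersection graph of the paths. We instead assign each path to a vertex in its middle, and schedule these vertices. Each of them reserves a time slot in which half of its remaining paths have no competitor. The number of slots then depends only on the number of half-paths that start at a vertex.

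#### 1.1.3 Lower Bounds

We reduce from maximal matching in graphs of large degree, replacing each vertex by a tree of depth $O(1/\varepsilon)$. A solution may leave vertices free deep inside the trees, and the decoding must tolerate this.

With weights, each vertex becomes a chain of $\Theta(\log\Gamma)$ trees at decreasing scales. A tree is available only if the heavier trees of its chain were not used. This yields the product of $\Delta^{\Omega(1/\varepsilon)}$ and $\log\Gamma$.

### 1.2 Related Work

The closest work is [EMR15] and its full version [EMR18]. Åstrand et al. [ÅPR+10] had earlier eliminated short augmenting paths in 2-colored graphs of bounded degree. Fischer, Ghaffari and Kuhn [FGK17] and Harris [Har19] treat the packing step as hypergraph matching. Their fast algorithms either pay a $\log n$ factor or give up maximality.

Maximal matching in hypergraphs of degree $d$ and rank $r$ takes $O(dr+\log^*n)$ rounds, and the term $dr$ is optimal in general [BBKO23]. Theorem 2 shows that hypergraphs of augmenting paths are easier.

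Behnezhad, Roghani and Rubinstein [BRR23] prove that approximate matching requires $\Delta^{\Omega(1/\varepsilon)}$ *probes* in the centralized local model. Cohen and Roghani [CR26] match this on bipartite graphs. That lower bound is exponential in a different resource, and by [Har19] it has no counterpart for the number of rounds needed for approximation.

Balliu et al. [BBd+25] solve every local potential problem on bounded degree graphs in polylogarithmically many rounds. They also change, from phase to phase, the margin by which an improvement must pay off.

Several of our ingredients are borrowed.

- The decreasing fee, and the slack given to flipped edges, come from the sequential scaling algorithms of Gabow and Tarjan [GT91] and Duan and Pettie [DP14]. The latter already bounds the error edge by edge, but it uses paths of unbounded length.
- Chang and Su [CS22] and Huang and Su [HS23] modify weights to cut off long paths. They bound the total modification, whereas we need a bound for each edge.
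- Trying slots in an order given by a polynomial is taken from the coloring algorithms of [BEG18, Mau21].
- Splitting a vertex by subdivided edges is a classical degree reduction for perfect matchings; see, e.g., [DK92].
- Our main lower bounds rest on the maximal matching lower bound of [BBH+21]. The $\log^*n$ term follows from a standard subdivision argument; compare [CHW08, LW08].

## 2 Preliminaries

### 2.1 Notations

We identify a path with its edge set and write $V(p)$ for its vertices. The union of the paths in a family $P$ is $E(P)$. Symmetric difference is denoted by $\oplus$, and the maximum weight of a matching in $G$ by $\mathrm{mwm}(G)$.

Let $M$ be a matching. A vertex is *$M$-free* if $M$ does not cover it. A simple path or cycle is *$M$-alternating* if exactly one of every two consecutive edges is in $M$. An *$M$-augmenting path* is an alternating path between two distinct $M$-free vertices. We use this meaning in weighted graphs as well. The *gain* of an edge set $A$ under weights $c$ is
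$$g_{M,c}(A)=c(A\setminus M)-c(A\cap M).$$

### 2.2 The DistLocal Model

We use the standard LOCAL model [Lin92], called DistLocal in [EMR15]. Vertices exchange messages of unbounded length with their neighbors in synchronous rounds. They have distinct IDs that are polynomially bounded in $n$. Each vertex knows $n$, $\Delta$, the parameters of the problem, and the weights of its own edges. A randomized algorithm must succeed with probability at least $1-1/n$. Lower bounds are stated for $n$ larger than an absolute constant.

### 2.3 Certified Matchings

**Proposition 1.** *For a matching $M$, the following are equivalent.*

*(a) $M$ is $\varepsilon$-certified.*

*(b) Every matching $N$ satisfies $w(N\setminus M)\le(1+\varepsilon)\,w(M\setminus N)$.*

*(c) Every $S\subseteq V$ satisfies $\mathrm{mwm}(G[S])\le(1+\varepsilon)\,w(M_S)$, where $M_S$ is the set of edges of $M$ with an endpoint in $S$.*

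*For unit weights, they hold if and only if there is no $M$-augmenting path of length at most $2\lceil1/\varepsilon\rceil-1$.*

*Proof.* If the weights $c$ witness (a), then
$$w(N\setminus M)\le c(N\setminus M)\le c(M\setminus N)\le(1+\varepsilon)w(M\setminus N).$$
Conversely, (b) says that $M$ is optimal for the weights equal to $(1+\varepsilon)w$ on $M$ and to $w$ elsewhere.

Assume (b), and let $N_S$ be a matching of $G[S]$. Applying (b) to $N_S\cup(M\setminus M_S)$ gives $w(N_S\setminus M_S)\le(1+\varepsilon)w(M_S\setminus N_S)$. Adding $w(N_S\cap M_S)$ to both sides yields (c). To derive (b) from (c), take $S$ to be the set of endpoints of $N\setminus M$, and note that $M_S\subseteq M\setminus N$.

Finally, it suffices to check (b) on each component of $M\oplus N$. With unit weights, only an augmenting path can violate it. A path with $j$ matched edges does so exactly when $j+1>(1+\varepsilon)j$, that is, when $j\le\lceil1/\varepsilon\rceil-1$. ∎

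### 2.4 Cited Results

**Fact A** [HK73]. Suppose that $M$ has no augmenting path shorter than $2i+1$. If $P^*$ is a maximal set of vertex disjoint $M$-augmenting paths of length $2i+1$, then $M\oplus E(P^*)$ has no augmenting path shorter than $2i+3$.

**Fact B.** A graph of maximum degree $d$ can be properly colored, deterministically, with $O(d^2)$ colors in $O(\log^*n)$ rounds [Lin92], and with $d+1$ colors in $O(d^{3/4}\log d+\log^*n)$ rounds [Bar16].

**Fact C.** Maximal matching in $n$-vertex graphs of maximum degree $d$ requires $\Omega(\min\{d,\beta(n)\})$ rounds [BBH+21]. On rings it requires $\Omega(\log^*n)$ rounds, even with randomization [Lin92, Nao91].

## 3 Packing Short Augmenting Paths

For odd $\ell$, the input to the problem $\mathrm{Pack}(\ell)$ is a graph with a matching $M$. The output is a maximal set of vertex disjoint $M$-augmenting paths of length at most $\ell$.

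**Theorem 2.** *Let $\Delta\ge3$, let $\ell$ be odd, and put $s=\lceil\ell/4\rceil$. There are deterministic algorithms that*

*(a) solve $\mathrm{Pack}(\ell)$ in $O(\ell^3(\Delta-1)^s\log\Delta+\ell\log^*n)$ rounds;*

*(b) find a matching with no augmenting path of length at most $\ell$ in $O(\ell^4(\Delta-1)^s\log\Delta+\ell\log^*n)$ rounds.*

*Proof.* Since $\ell$ is odd, $\ell\le4s-1$. Part (a) is therefore a case of Lemma 3 below. For (b), start from the empty matching. For each length $1,3,\dots,\ell$ in turn, apply Lemma 3 to the augmenting paths of that length and flip the selected paths. Correctness follows from Fact A. ∎

**Lemma 3.** *Fix $s\ge1$. After a single preprocessing step of $O(s\log^*n)$ rounds, the following task can be solved deterministically in $O(s^3(\Delta-1)^s\log\Delta)$ rounds. The input is a matching $M$ and a family $P$ of $M$-augmenting paths of length at most $4s-1$, where membership of a path in $P$ is determined by data stored at its vertices. The output is a maximal vertex disjoint subfamily of $P$.*

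*Proof.* Let $D=8(\Delta-1)^s$.

**Preprocessing.** By Fact B, applied to a power of $G$, we can color the vertices so that distinct vertices within distance $4s+2$ get distinct colors. This takes $O(s\log^*n)$ rounds and uses $O(\Delta^{8s+4})$ colors. As $\Delta\le(\Delta-1)^2$, the number of colors is at most $D^\rho$ for an absolute integer constant $\rho\ge1$.

Fix a prime $q$ with $16\rho sD<q\le32\rho sD$. Assign to the colors distinct monic polynomials of degree $\rho$ over $\mathbb F_q$. Let $\pi_v$ be the polynomial of the color of $v$.

**Owners.** A *half-path* is an $M$-alternating path, possibly of length zero, with at most $s$ edges outside $M$. Its length is at most $2s+1$.

Consider the half-paths that start at $v$ and have $i\ge1$ edges outside $M$. The first such edge can be chosen in at most $2(\Delta-1)$ ways, and each later one in at most $\Delta-1$ ways. The path may or may not end with a matched edge. Hence the number of half-paths that start at $v$ is at most
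$$2+4\sum_{i=1}^s(\Delta-1)^i\le D.$$
Let $R(v)$ be the set of their last vertices. Then $|R(v)|\le D$, and $u\in R(v)$ if and only if $v\in R(u)$.

A path $p\in P$ has $j\le2s$ edges outside $M$. Traverse it from the end with the smaller ID. Its *owner* is the vertex $z$ reached immediately after the $\lceil j/2\rceil$-th such edge. The owner splits $p$ into two half-paths. Thus $V(p)\subseteq R(z)$, and each vertex owns at most $D^2$ paths.

The algorithm works in epochs. A path of $P$ is *alive* if it is vertex disjoint from all paths selected so far. Let $A_z$ be the set of alive paths owned by $z$ when the epoch starts. An epoch has two stages.

**Reservation.** There is one step for each $t\in\mathbb F_q$, in a fixed order. In step $t$, the *slot* of a vertex $y$ is $\pi_y(t)$, unless $y$ has already committed to a slot, in which case it keeps that slot.

For an uncommitted $z$, a path $p\in A_z$ is *clear* if $V(p)\cap R(y)=\emptyset$ for every $y\ne z$ that currently has the same slot as $z$. If at least half of $A_z$ is clear, then $z$ commits to its current slot and *reserves* the clear paths.

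We claim that every vertex commits. Suppose that $z$ never does, so $A_z\ne\emptyset$, and fix $p\in A_z$. Since $|V(p)|\le4s$, at most $4sD$ vertices $y\neq z$ have $R(y)\cap V(p)\ne\emptyset$. Each such $y$ is within distance $4s+2$ of $z$, so $\pi_y\ne\pi_z$. While $y$ is uncommitted, it therefore shares the slot of $z$ in at most $\rho$ steps. After it commits, it does so in at most $\rho$ more steps, because $\pi_z$ is not constant.

Thus $p$ fails to be clear in at most $8\rho sD<q/2$ steps. By averaging, in some step more than half of $A_z$ is clear, a contradiction.

Moreover, suppose that distinct vertices $y$ and $z$ commit to the same slot, and $y$ does so no later than $z$. The paths reserved by $z$ avoid $R(y)$, so they avoid every path owned by $y$.

**Selection.** Go through the $q$ slots in order. In its own slot, each vertex selects one reserved path that is still alive, if there is one. By the previous paragraph, the selected paths are vertex disjoint.

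After the slot of $z$, none of its reserved paths is alive. Either none was alive before, or $z$ selected one, and all of them contain $z$. So each epoch at least halves every $|A_z|$. After $\lfloor2\log_2D\rfloor+1=O(s\log\Delta)$ epochs no path is alive, and the selected family is maximal.

An epoch has $2q=O(sD)$ steps, each taking $O(s)$ rounds. The bound follows. ∎

## 4 A Global Certified MWM Algorithm

**Terminology and Notation.** A matching is *$(c,\theta)$-optimal* if it maximizes $c(N)-\theta|N|$ over all matchings $N$. We write $\mathbf 1_F$ for the indicator function of an edge set $F$.

**Description of the Global Algorithm.** Algorithm 1 maintains a matching $M$, weights $c$ and a fee $\theta$. We call an iteration of its loop a *phase*.

> **Algorithm 1:** Global-Certified-MWM$(G,w,\varepsilon)$
>
> 1. $k\gets\lceil1/\varepsilon\rceil+2$, $\ M\gets\emptyset$, $\ c\gets w$, $\ \theta\gets1$.
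> 2. While $\theta>0$:
>    - (i) $\gamma\gets\min\{\theta,\ \max\{\theta,1/\Gamma\}/k^2\}$.
>    - (ii) $P\gets$ the $M$-augmenting paths $p$ of length at most $2k-1$ with $g_{M,c}(p)>\theta-\gamma$.
>    - (iii) $P^*\gets$ a maximal vertex disjoint subfamily of $P$.
>    - (iv) $M'\gets M\oplus E(P^*)$ and $\sigma\gets\mathbf 1_{M'}-\mathbf 1_M$.
>    - (v) $c'\gets c+2\gamma\sigma+(\gamma/k)\mathbf 1_{M'}$.
>    - (vi) $(M,c,\theta)\gets(M',c',\theta-\gamma)$.
> 3. Return $M$.

**Theorem 4.** *For $\varepsilon\in(0,1]$ and weights in $[1/\Gamma,1]$, Algorithm 1 returns an $\varepsilon$-certified matching after $O(\varepsilon^{-2}\log(2\Gamma))$ phases.*

*Proof.* While $\theta\ge1/\Gamma$, each phase multiplies $\theta$ by $1-1/k^2$. There are at most $k^2\ln\Gamma+1$ such phases, and at most $k^2$ further ones.

Initially, the empty matching is $(w,1)$-optimal because $w\le1$. By Lemma 6, the final matching is $(c,0)$-optimal. By Lemma 7, the final weights satisfy $w\le c\le(1+\varepsilon)w$. ∎

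The first lemma shows that optimality survives the flip of a nearly profitable path, provided that the weights on that path are adjusted.

**Lemma 5.** *Let $M$ be $(c,\theta)$-optimal and let $\gamma\geq0$. Let $p$ be an $M$-augmenting path with $g_{M,c}(p)\ge\theta-\gamma$, and put $M'=M\oplus p$. Then $M'$ is $(c+\gamma(\mathbf 1_{M'}-\mathbf 1_M),\theta)$-optimal.*

*Proof.* Write $\varphi(N)=c(N)-\theta|N|$, so that $\varphi(M')\ge\varphi(M)-\gamma$. Fix a matching $N$, and let $m$ be the number of edges of $p$ on which $N$ and $M'$ disagree. The adjustment increases the value of $M'$ minus the value of $N$ by exactly $\gamma m$. We must therefore show that $\varphi(N)\le\varphi(M')+\gamma m$.

If $m\ge1$, then $\varphi(N)\le\varphi(M)\le\varphi(M')+\gamma$.

If $m=0$, then $N$ covers every vertex of $p$ by an edge of $p$. Hence $N\oplus p$ is a matching, and
$$\varphi(N)-\varphi(M')=\varphi(N\oplus p)-\varphi(M)\le0.\qquad∎$$

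**Lemma 6.** *Suppose that $M$ is $(c,\theta)$-optimal at the start of a phase, and let $\hat c=c+\gamma\sigma$. Then $M'$ is both $(\hat c,\theta)$-optimal and $(c',\theta-\gamma)$-optimal.*

*Proof.* The paths of $P^*$ are vertex disjoint, so flipping and adjusting one of them does not affect the others. Applying Lemma 5 to each in turn proves the first claim.

For the second claim, let $N$ be a matching and let $A$ be a component of $M'\oplus N$. Then $M'\oplus A$ is a matching, and $\delta=|A\setminus M'|-|A\cap M'|$ lies in $\{-1,0,1\}$. It suffices to show that $g_{M',c'}(A)-(\theta-\gamma)\delta\le0$. By step (v),
$$g_{M',c'}(A)-(\theta-\gamma)\delta=\Big[g_{M',\hat c}(A)-\theta\delta\Big]+\gamma\Big[\delta-|A\cap E(P^*)|-\frac{|A\cap M'|}{k}\Big].$$
The first bracket is at most $0$ by the first claim. The second bracket is at most $0$ unless
$$\delta=1,\qquad A\cap E(P^*)=\emptyset,\qquad|A\cap M'|\le k-1.$$

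In this remaining case, $A$ is an $M'$-augmenting path of length at most $2k-1$. Every vertex on a path of $P^*$ is covered in $M'$ by an edge of that path. If $A$ contained such a vertex, it would contain that edge. So $A$ is vertex disjoint from all paths of $P^*$.

It follows that $A$ is $M$-augmenting and that $g_{M',\hat c}(A)=g_{M,c}(A)$. Since $P^*$ is maximal, $A\notin P$, and so this gain is at most $\theta-\gamma$. The first bracket is then at most $-\gamma$, while the second is at most $1$. ∎

**Lemma 7.** *The final weights satisfy $w(e)\le c(e)\le(1+\varepsilon)w(e)$ for every edge $e$.*

*Proof.* The weight $c(e)$ equals $w(e)$ until $e$ first enters the matching. Suppose that this happens in a phase with parameters $\theta$ and $\gamma$. Put $\mu=\max\{\theta,1/\Gamma\}$, so that $\gamma\le\mu/k^2$.

The matching $M'$ of this phase contains $e$ and is $(\hat c,\theta)$-optimal. Deleting $e$ cannot improve it, so $w(e)+\gamma\ge\theta$. Together with $w(e)\ge1/\Gamma$, this gives
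$$w(e)\ge(1-1/k^2)\,\mu.$$

The step sizes never increase, and $e$ alternately enters and leaves the matching. The contributions of the term $2\gamma\sigma$ to $c(e)$ therefore form an alternating sum with nonincreasing magnitudes. Their total lies in $[0,2\gamma]$.

The step sizes from this phase onward sum to $\theta$. Hence the contributions of the last term in step (v) have a total in $[0,\theta/k]$. Altogether,
$$0\le c(e)-w(e)\le2\gamma+\frac\theta k\le\frac{k+2}{k^2}\,\mu\le\frac{k+2}{k^2-1}\,w(e)\le\frac{w(e)}{k-2}\le\varepsilon w(e).\qquad∎$$

## 5 A DistLocal Certified MWM Algorithm

**Theorem 8.** *For $\Delta\ge3$, $\varepsilon\in(0,1]$ and weights in $[1/\Gamma,1]$, an $\varepsilon$-certified matching can be computed deterministically in*
$$O\left(\varepsilon^{-5}(\Delta-1)^{\lceil1/(2\varepsilon)\rceil+1}\log\Delta\cdot\log(2\Gamma)+\varepsilon^{-1}\log^*n\right)$$
*rounds. This is $\Delta^{O(1/\varepsilon)}\log(2\Gamma)+O(\varepsilon^{-1}\log^*n)$.*

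*Proof.* We run Algorithm 1. The sequence of values $(\theta,\gamma)$ depends only on $\varepsilon$ and $\Gamma$, so all vertices know it. The endpoints of each edge store its weight $c(e)$ and whether it is matched.

Steps (ii) and (iii) are carried out by Lemma 3 with $s=\lceil k/2\rceil=\lceil1/(2\varepsilon)\rceil+1$. The preprocessing is done once for all phases. The other steps need no communication. Theorem 4 gives correctness and the number of phases. ∎

A matching $M$ is *$\kappa$-optimal* if no matching $N$ with $|N\setminus M|\le\kappa$ is heavier. In the language of [EMR15], it has no $(M,[1,\kappa])$-augmenting path or cycle.

**Corollary 9.** *For $\Delta\geq3$, $\kappa\geq1$ and weights in $\{1,\dots,W\}$, a $\kappa$-optimal matching can be computed deterministically in $\Delta^{O(\kappa W)}+O(\kappa W\log^*n)$ rounds.*

*Proof.* Apply Theorem 8 to the weights $w/W$ with $\varepsilon=1/(\kappa W)$. Suppose that $N$ is heavier than the output $M$ and that $|N\setminus M|\le\kappa$. Then $w(M\setminus N)<w(N\setminus M)\le\kappa W$. By Proposition 1(b),
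$$0<w(N)-w(M)\le\varepsilon\,w(M\setminus N)<1,$$
which is impossible for integer weights. ∎

**Remark.** Step (iii) is a maximal matching problem in a hypergraph of rank at most $2k$ and degree $\Delta^{O(k)}$. For rank $r$ and degree $d$, Harris [Har19] solves this problem deterministically in $\tilde O(\log n\,(r^2\log d+r\log^2d))$ rounds. So Algorithm 1 also runs in $\mathrm{poly}(1/\varepsilon,\log\Delta)\cdot\log(2\Gamma)\cdot\tilde O(\log n)$ rounds. The exponential lower bounds below must therefore be capped by a function of $n$.

## 6 Lower Bounds for Unweighted Graphs

**Theorem 10.** *Let $\Delta\ge3$ and let $\ell$ be odd.*

*(a) $\mathrm{Pack}(\ell)$ requires $\Omega(\min\{(\Delta-1)^{\lceil\ell/4\rceil},\beta(n)\})$ rounds, even if all augmenting paths of the input matching have the same length.*

*(b) Finding a matching with no augmenting path of length at most $\ell$ requires $\Omega(\min\{(\Delta-1)^{\lceil\ell/12\rceil},\beta(n)\})$ rounds.*

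*(c) If $\ell=O(\sqrt n)$, the task in (b) also requires $\Omega(\ell\log^*n)$ rounds.*

The proof uses two lemmas and appears at the end of the section.

**Reductions.** Let $H$ be a graph of maximum degree at most $d$, given with a proper edge coloring with $2d-1$ colors. A problem *encodes degree $d$* if every such $H$ has an associated instance with the following properties.

1. Each vertex of $H$ hosts $O(d^2)$ vertices of the instance. Adjacent vertices of the instance have equal or adjacent hosts.
2. The instance can be built in $O(1)$ rounds of $H$. Any solution can be turned into a maximal matching of $H$ in $O(1)$ rounds of $H$.

The hidden constants are absolute.

**Lemma 11.** *A problem that encodes every degree $d\le K$ requires $\Omega(\min\{K,\beta(n)\})$ rounds.*

*Proof.* Consider a $T$-round algorithm for $n$-vertex instances. Let $d=\lfloor\min\{K,\beta(n)/2\}\rfloor$. We may assume that $d$ exceeds a large absolute constant.

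Put $n_H=d^d$ in the deterministic case and $n_H=2^{d^d}$ in the randomized case. In both cases, $n_H\le\sqrt n$, $\ \beta(n_H)=\Omega(d)$ and $\log^*n_H=o(d)$.

Let $H$ have $n_H$ vertices and maximum degree $d$. Color its edges in $o(d)$ rounds by applying Fact B to the line graph. The associated instance has $O(d^2n_H)\le n$ vertices, whose IDs are derived from those of their hosts. Pad it to $n$ vertices with isolated vertices, which need not be simulated.

Simulating the algorithm and decoding its output gives a maximal matching of $H$ in $T+o(d)$ rounds. In the randomized case, the failure probability is at most $1/n\le1/n_H$. By Fact C, $T=\Omega(d)$. ∎

**The Tree Expansion.** Fix $h\ge0$. For each vertex $u$ of a graph $H$, choose a rooted tree $T_u$ with all leaves at depth $h$. Assign each edge $uv$ to a leaf $\lambda(u,v)$ of $T_u$ and to a leaf $\lambda(v,u)$ of $T_v$. The *expansion* of $H$ is the following graph.

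- Each tree node $x$ gives a vertex $x^+$. For the root of $T_u$, we call this vertex a root and denote it by $r_u$.
- Each non-root node $x$, with parent $z$, also gives a vertex $x^-$ and the edges $z^+x^-$ and $x^-x^+$. The edge $x^-x^+$ is called *inner*.
- Each edge $uv$ of $H$ gives a *cross edge* between $\lambda(u,v)^+$ and $\lambda(v,u)^+$.

The inner edges form a matching $I$, and the $I$-free vertices are exactly the roots. Let $p_{uv}$ be the path that descends from $r_u$, uses the cross edge of $uv$, and ascends to $r_v$. Its length is $4h+1$.

An $I$-alternating path cannot turn around inside a tree, since one of every two consecutive edges is inner. It thus consists of a descent, at most one cross edge, and an ascent. Consequently there are no $I$-alternating cycles, every $I$-alternating path has length at most $4h+1$, and the $I$-augmenting paths are exactly the paths $p_{uv}$.

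For a matching $M$ of the expansion, define
$$X(M)=\{uv\in E(H):\ p_{uv}\setminus I\subseteq M\}.$$
Equivalently, $uv\in X(M)$ if and only if $p_{uv}$ is a component of $M\oplus I$. Each root lies in only one component, so $X(M)$ is a matching of $H$. We use two further observations.

**(O1)** Suppose that $X(M)$ does not cover $u$. Let $C_u$ be the component of $M\oplus I$ that contains $r_u$, possibly a single vertex. It is a path starting at $r_u$. Its length is even, since otherwise it would be $I$-augmenting. Thus $C_u$ has length at most $4h$ and ends at an $M$-free vertex $f_u$. Either $f_u=r_u$, or $f_u$ is not a root.

**(O2)** Consider a descent from a vertex $z^+$ to a leaf, and suppose that its first edge is not in $M$. Every vertex $x^-$ has degree two. By induction, the descent is therefore $M$-alternating until it reaches an $M$-free vertex $x^-$. If it reaches no such vertex, then all its inner edges are in $M$.

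**Lemma 12.** *If $M$ has no augmenting path of length at most $12h+1$, then $X(M)$ is a maximal matching of $H$.*

*Proof.* Suppose that $uv\in E(H)$ and that $X(M)$ covers neither endpoint. On the branch of $T_u$ leading to $\lambda(u,v)$, let $z$ be the deepest node with $z^+\in V(C_u)$.

If $C_u$ contains a vertex $x^-$, then the inner edge $x^-x^+$ is not in $M$, so $C_u$ also contains $x^+$. Hence no vertex below $z^+$ on this branch lies on $C_u$. In particular, the first edge below $z^+$ on the branch, if there is one, is not in $M$.

The path $C_u$ descends from $r_u$ to $z^+$ in an even number of steps. Its part from $f_u$ back to $z^+$ is therefore an even $M$-alternating path that starts at a free vertex. Extend this part by descending toward $\lambda(u,v)^+$.

The descent cannot reach a free vertex $x^-$, as this would give an augmenting path of length at most $6h$. By (O2), we obtain an even $M$-alternating path $Q_u$ from $f_u$ to $\lambda(u,v)^+$, of length at most $6h$. Its vertices outside $C_u$ come from $T_u$ and are covered by inner edges of $M$. They are thus non-root vertices that are isolated in $M\oplus I$.

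Define $Q_v$ in the same way. By (O1), $C_u$ and $C_v$ are different components, so $Q_u$ and $Q_v$ are vertex disjoint. The vertex $\lambda(u,v)^+$ is either free or matched within $Q_u$. Hence the cross edge of $uv$ is not in $M$.

Joining $Q_u$ and $Q_v$ by this edge gives an $M$-augmenting path of length at most $12h+1$, a contradiction. ∎

*Proof of Theorem 10.* Given $d$, let $h\ge0$ be the least integer with $(\Delta-1)^{h+1}\ge d$. Use complete $(\Delta-1)$-ary trees of depth $h$, and assign at most $\Delta-1$ edges to each leaf. The expansion has maximum degree at most $\Delta$, and each vertex of $H$ hosts $O(d)$ vertices.

(a) If $d\le(\Delta-1)^{\lceil\ell/4\rceil}$, then $4h+1\le\ell$. Take $I$ as the input matching. Two of the paths $p_{uv}$ are vertex disjoint exactly when the corresponding edges of $H$ are. A solution is therefore a maximal matching of $H$, and Lemma 11 applies.

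(b) If $d\le(\Delta-1)^{\lceil\ell/12\rceil}$, then $12h+1\le\ell$. Apply Lemmas 12 and 11.

(c) The output is always a maximal matching, so for $\ell<13$ the claim is Fact C. Otherwise, let $h=\lfloor(\ell-1)/12\rfloor$, and let $H$ be a ring with $\lfloor n/(4h+1)\rfloor=\Omega(\sqrt n)$ vertices. Let each $T_u$ consist of two branches of depth $h$, one for each edge at $u$.

The expansion is a ring in which consecutive roots are at distance $4h+1$. Pad it with isolated vertices. Then $T$ rounds on the expansion can be simulated in $O(1+T/h)$ rounds on $H$. Lemma 12 and Fact C give $T=\Omega(h\log^*n)$. ∎

## 7 A Lower Bound for Weighted Graphs

**Theorem 13.** *Let $\Delta\ge3$, $0<\varepsilon\le1/16$ and $\Gamma\ge1$. Computing an $\varepsilon$-certified matching for weights in $[1/\Gamma,1]$ requires*
$$\Omega\left(\min\left\{(\Delta-1)^{\lfloor1/(16\varepsilon)\rfloor}\log(2\Gamma),\ \beta(n)\right\}\right)$$
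*rounds. If $n\ge\varepsilon^{-2}$, it also requires $\Omega(\varepsilon^{-1}\log^*n)$ rounds.*

The proof rests on the following construction and on Lemma 14.

**The Chain of Expansions.** Fix $h\ge1$ and partition the edges of $H$ into classes $E_1,\dots,E_L$. Let $G_i$ be an expansion of $(V(H),E_i)$ of depth $h$, with roots $r_{u,i}$. Give all edges of $G_i$ the weight $\omega_i=64^{1-i}$.

Let $G$ be the disjoint union of the graphs $G_i$, together with the following for each $u\in V(H)$ and each $i$:

- a new vertex $y_{u,i}$;
- an edge $a_{u,i}$ between $r_{u,i}$ and $y_{u,i}$, of weight $\omega_i/4$;
- if $i<L$, an edge $b_{u,i}$ between $y_{u,i}$ and $r_{u,i+1}$, of weight $\omega_i/16$.

For a matching $M$ of $G$, put $M_i=M\cap E(G_i)$ and $X_i=X(M_i)\subseteq E_i$. A non-root vertex of $G_i$ that is $M_i$-free is also $M$-free.

**Lemma 14.** *If $\varepsilon\le1/(16h)$ and $M$ is $\varepsilon$-certified, then $X_1\cup\dots\cup X_L$ is a maximal matching of $H$.*

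*Proof.* We use Proposition 1(b) three times.

*Step 1: For $i<L$, exactly one of $a_{u,i}$ and $b_{u,i}$ is in $M$.*

The two edges share a vertex, so at most one is in $M$. If neither is, we can add $b_{u,i}$ and remove the matched edge at $r_{u,i+1}$, if any. This adds weight $\omega_i/16$ and removes at most $\omega_i/64$, contrary to (b).

*Step 2: The union of the $X_i$ is a matching.*

Let $U_i$ be the set of vertices of $H$ covered by none of $X_1,\dots,X_i$, with $U_0=V(H)$. We prove by induction on $i\geq1$ that $X_i$ covers only vertices of $U_{i-1}$, and that
$$a_{u,i}\in M\iff u\in U_i.\tag{1}$$

If $u\notin U_{i-1}$, then $b_{u,i-1}\in M$ by induction and Step 1. This edge covers $r_{u,i}$. So $X_i$ does not cover $u$, and $a_{u,i}\notin M$.

If $X_i$ covers $u$, then $M_i$ covers $r_{u,i}$, and again $a_{u,i}\notin M$.

It remains to treat $u\in U_i$. By induction, the edge $b_{u,i-1}$, if it exists, is not in $M$. Suppose that $a_{u,i}\notin M$, and apply (O1) to $M_i$. The endpoint $f_u$ of $C_u$ is $M$-free, whether or not it equals $r_{u,i}$.

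Flip $C_u$, add $a_{u,i}$, and remove $b_{u,i}$ if it is in $M$. The result is a matching. If $C_u$ has length $2j\le4h$, we have added weight $(j+\frac14)\omega_i$ and removed at most $(j+\frac1{16})\omega_i$. Since $\varepsilon j\le\frac18$ and $\varepsilon\le\frac1{16}$,
$$(1+\varepsilon)\left(j+\tfrac1{16}\right)\le j+\tfrac18+\tfrac{17}{256}<j+\tfrac14.$$
This contradicts (b) and completes the induction.

*Step 3: The union is maximal.*

Suppose that $uv\in E_i$ and $u,v\in U_L$. By (1), both $a_{u,i}$ and $a_{v,i}$ are in $M$. Hence $r_{u,i}$ and $r_{v,i}$ are $M_i$-free.

Apply (O2) to the two descents that form $p_{uv}$ in $G_i$. Either one of them reaches a free non-root vertex, or $p_{uv}$ itself is $M_i$-augmenting. In both cases we obtain an $M_i$-augmenting path with $j\le2h$ matched edges. Each of its ends is $r_{u,i}$, $r_{v,i}$ or an $M$-free vertex.

Flip this path and remove $a_{u,i}$ and $a_{v,i}$. The result is a matching. We have added weight $(j+1)\omega_i$ and removed $(j+\frac12)\omega_i$. However,
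$$(1+\varepsilon)\left(j+\tfrac12\right)\le j+\tfrac18+\tfrac{17}{32}<j+1,$$
contrary to (b). ∎

*Proof of Theorem 13.* For unit weights, a certified matching has no augmenting path of length at most $\ell=2\lceil1/\varepsilon\rceil-1$, and $\ell\ge1/\varepsilon$. Theorem 10(c) gives the second bound. Theorem 10(b) gives the first bound when $\Gamma<64$.

Now let $\Gamma\ge64$, and put
$$h^*=\lfloor1/(16\varepsilon)\rfloor,\qquad L^*=\lfloor\log_{64}\Gamma\rfloor=\Omega(\log(2\Gamma)).$$
By Lemma 11, it suffices to encode every degree $d\le L^*(\Delta-1)^{h^*}/2$.

Let $L=\min\{L^*,2d\}$, and let $h\ge1$ be the least integer with $L(\Delta-1)^h\ge2d$. Then $h\le h^*$ and $(\Delta-1)^{h-1}\le2d$. Split the $2d-1$ edge colors of $H$ into $L$ groups of at most $(\Delta-1)^h$ colors each. These groups define the classes $E_i$.

In each tree, let the root have a single child, and let this child be the root of a complete $(\Delta-1)$-ary tree of depth $h-1$. There are $(\Delta-1)^{h-1}$ leaves, so we can assign at most $\Delta-1$ edges to each leaf.

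In $G$, the roots have degree at most $3$ and all other vertices have degree at most $\Delta$. All weights lie in $[64^{-L},1]\subseteq[1/\Gamma,1]$. Each vertex of $H$ hosts $O(d^2)$ vertices. By Lemma 14, any $\varepsilon$-certified matching of $G$ yields a maximal matching of $H$ in $O(1)$ rounds. ∎

## 8 Future Work

Our bounds for certified matchings leave the constant in the exponent open. For eliminating augmenting paths of length at most $\ell$, the exponent of $\Delta-1$ lies between $\lceil\ell/12\rceil$ and $\lceil\ell/4\rceil$. By Theorem 10(a), a better exponent cannot come from a faster worst-case packing routine.

We also do not know whether the bound in Corollary 9 must be exponential in $W$. Do $\Delta^{O(\kappa)}\cdot\mathrm{poly}(W)\cdot\log^*n$ rounds suffice to find a $\kappa$-optimal matching?

## References

[ÅPR+10] M. Åstrand, V. Polishchuk, J. Rybicki, J. Suomela, and J. Uitto. Local algorithms in (weakly) coloured graphs. arXiv preprint, 2010.

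[Bar16] L. Barenboim. Deterministic $(\Delta+1)$-coloring in sublinear (in $\Delta$) time in static, dynamic, and faulty networks. *JACM*, 63(5), 2016.

[BBd+25] A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid, and J. Suomela. Distributed algorithms for potential problems. arXiv:2507.12038, 2025.

[BBH+21] A. Balliu, S. Brandt, J. Hirvonen, D. Olivetti, M. Rabie, and J. Suomela. Lower bounds for maximal matchings and maximal independent sets. *JACM*, 68(5), 2021.

[BBKO23] A. Balliu, S. Brandt, F. Kuhn, and D. Olivetti. Distributed maximal matching and maximal independent set on hypergraphs. In *SODA*, 2023.

[BEG18] L. Barenboim, M. Elkin, and U. Goldenberg. Locally-iterative distributed $(\Delta+1)$-coloring below Szegedy–Vishwanathan barrier, and applications to self-stabilization and to restricted-bandwidth models. In *PODC*, 2018.

[BRR23] S. Behnezhad, M. Roghani, and A. Rubinstein. Local computation algorithms for maximum matching: New lower bounds. In *FOCS*, 2023.

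[CHW08] A. Czygrinow, M. Hańćkowiak, and W. Wawrzyniak. Fast distributed approximations in planar graphs. In *DISC*, 2008.

[CR26] E. Cohen and M. Roghani. Optimal LCA and sublinear estimation for bipartite matching in $\Delta^{O(1/\varepsilon)}$ queries. arXiv:2611.06024, 2026.

[CS22] Y.-J. Chang and H.-H. Su. Narrowing the LOCAL–CONGEST gaps in sparse networks via expander decompositions. In *PODC*, 2022.

[DK92] E. Dahlhaus and M. Karpinski. Perfect matching for regular graphs is $AC^0$-hard for the general matching problem. *JCSS*, 44(1), 1992.

[DP14] R. Duan and S. Pettie. Linear-time approximation for maximum weight matching. *JACM*, 61(1), 2014.

[EMR15] G. Even, M. Medina, and D. Ron. Distributed maximum matching in bounded degree graphs. In *ICDCN*, 2015. arXiv:1407.7882.

[EMR18] G. Even, M. Medina, and D. Ron. Best of two local models: Centralized local and distributed local algorithms. *Inf. Comput.*, 262, 2018. arXiv:1402.3796.

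[FGK17] M. Fischer, M. Ghaffari, and F. Kuhn. Deterministic distributed edge-coloring via hypergraph maximal matching. In *FOCS*, 2017.

[GT91] H. N. Gabow and R. E. Tarjan. Faster scaling algorithms for general graph-matching problems. *JACM*, 38(4), 1991.

[Har19] D. G. Harris. Distributed local approximation algorithms for maximum matching in graphs and hypergraphs. In *FOCS*, 2019. arXiv:1807.07645.

[HK73] J. E. Hopcroft and R. M. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SICOMP*, 2(4), 1973.

[HS23] S.-E. Huang and H.-H. Su. $(1-\epsilon)$-approximate maximum weighted matching in distributed, parallel, and semi-streaming settings. arXiv:2212.14425. Preliminary version in *PODC*, 2023.

[Lin92] N. Linial. Locality in distributed graph algorithms. *SICOMP*, 21(1), 1992.

[LW08] C. Lenzen and R. Wattenhofer. Leveraging Linial's locality limit. In *DISC*, 2008.

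[Mau21] Y. Maus. Distributed graph coloring made easy. In *SPAA*, 2021.

[MM20] K. Makarychev and Y. Makarychev. Certified algorithms: Worst-case analysis and beyond. In *ITCS*, 2020.

[Nao91] M. Naor. A lower bound on probabilistic algorithms for distributive ring coloring. *SIAM J. Discrete Math.*, 4(3), 1991.
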